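# How many copies does a microcanonical channel need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The microcanonical channel of Faist and Khatri rests on a single test, which recognizes whether an $n$-copy channel has sharp constraint statistics on all i.i.d. inputs with eigenvalues at least $y$. We determine how many copies this test requires. Consider one normalized constraint with input dimension at most $d$, a threshold $y\le 1/(8d)$, a small window $\eta$, and small error parameters of order $\epsilon$ (one of order $\epsilon^2$). The worst-case answer is $\Theta\big((d+\log(1/\epsilon))/(y\eta^2)\big)$. Our main result is the lower bound in $d$. It holds for a constraint on one output qubit whose statistics are already sharp with a factor $d^2$ fewer copies. For $y\asymp1/d$, the microcanonical test therefore costs as much as full tomography of the input. The proof constructs a channel that measures its input weakly, correlates its action with the result, and hides the resulting violation from the test on every admissible input. The upper bound is attained by a projector. Our construction also removes the polynomial prefactor from the known error bound and replaces $y^8$ in its exponent by $y$. We show that this power is optimal.

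## 1. Introduction

Take $n$ copies of a system with an observable $H$ of norm at most one, and let $\overline H$ be its average over the copies. The microcanonical projector at the value $q$ is the spectral projector
$$P=\{\,|\overline H-q|\le\eta\,\}. \tag{1.1}$$
It accepts every i.i.d. state with mean $q$, up to an error $\epsilon$, once $n$ is of order $\log(1/\epsilon)/\eta^2$. The dimension plays no role. For several noncommuting charges, (1.1) is replaced by the approximate microcanonical subspaces of Refs. [3, 4].

Faist and Khatri extended this picture to channels, in order to derive their maximum channel entropy principle from a microcanonical ensemble [1, 2]. A linear constraint on a channel can be measured with any full-rank input $\sigma$, but the observable to be measured depends on $\sigma$. Their replacement for (1.1) is an *approximate microcanonical channel operator*: one test, independent of $\sigma$, that does the work of all these observables at once. They construct such a test for inputs $\sigma\ge y\mathbb 1$ and windows $\eta'<\eta$. For constraints of fixed norm, its error bounds have the form
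$$\mathrm{poly}(n)\,\big(\text{assumed error}+e^{-nE}\big),\qquad E\asymp y^8(\eta-\eta')^8 \tag{1.2}$$
[1, Theorem 6.12]. They ask whether the eighth power and the polynomial can be improved, and whether the test can be a projector [1, §8].

We answer these questions and find the limit of such improvements. The limit is of a kind that (1.1) does not suggest. A constraint can have very sharp statistics for every input, at a system size where no input-independent test can enforce it. To our knowledge, (1.2) was the best upper bound for this problem, and no lower bound had been given.

### 1.A. Overview of the main results

All constraints are normalized to be averages of outcomes in $[-1,1]$. Definitions appear in §2.

**A violation that no test detects.** Consider the constraint that a maximally mixed $d$-dimensional input gives an output qubit of zero magnetization. Feasible i.i.d. channels have sharp statistics once $n\gg1/(dy\eta^2)$. For $y\asymp1/d$, this is independent of the dimension.

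**Theorem I** (simplified). *Let $d$ and $ny/d$ be large, let $y\le1/(8d)$, and let $\eta=c\sqrt{d/(ny)}$ for a suitable constant $c$. Suppose a test accepts, on all inputs $\sigma\ge y$, every channel whose statistics on inputs $\sigma\ge y/2$ lie within $\eta/20$ of zero except with probability $e^{-c'd^2}$. Then, with at most $5\%$ more error, it accepts on all inputs $\sigma\geq y$ a channel that violates the constraint by more than $\eta$ with probability $95\%$ on some input $\sigma\ge2y$.*

The full statement is Theorem 4.1.

**A matching construction.**

**Theorem II** (simplified). *For a single constraint, (1.2) can be replaced by*
$$2\times\text{assumed error}+\exp\big(O(d)-\Omega(ny(\eta-\eta')^2)\big).$$
*For fixed small windows, no general bound of the form (1.2) has an exponent larger than $O(y)$.*

See Theorems 3.1 and 5.1. Corollary 5.2 combines the two results into the copy count stated in the abstract.

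**Techniques and related work.** Our construction keeps the estimate-then-measure protocol of Ref. [1], but its analysis needs no postselection theorem. We use the description of the pretty good measurement as pure-state tomography of a purification, due to Pelecanos, Spilecki, Tang and Wright [6], who have also proved relative-error tomography bounds [7]. We compare noncommuting observables by conjugating with exponentials, in the spirit of Arad, Kuwahara and Landau [8]. Rounding the test to a projector follows Ref. [4], as Faist and Khatri suggested.

The lower bound uses the certification observable of Bădescu, O'Donnell and Wright [9]. It also uses a principle from adaptive data analysis: a choice carrying little max-information about the data cannot overfit [10]. Lower bounds for learning and testing channels, such as Ref. [11], concern a tester who chooses the inputs and so knows them. For such a tester, measuring our constraint is easy. Here the difficulty is that the input is unknown.

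## 2. Preliminaries

**Notation.** Let $d=\dim A$ and $R\simeq A$. We write $|\Phi\rangle=\sum_k|kk\rangle$ and $|M\rangle\!\rangle=(M\otimes\mathbb 1)|\Phi\rangle$. A state $\sigma$ on $A$ has the purification $|\sigma\rangle_{AR}=|\sigma^{1/2}\rangle\!\rangle$, with $\sigma_R=\sigma^T$. Identity operators are often omitted, as in $\sigma\ge y$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a one-copy observable $O$, the sum over copies is $\Sigma O$ and the average is $\overline O$.

We need two consequences of Schur–Weyl duality. An operator that commutes with $U^{\otimes m}$ for all unitaries $U$ is a linear combination of permutations. If it also commutes with permutations, it is a scalar on each Schur–Weyl block.

**Constraints.** A constraint is a pair $(C_{BR},q)$ with $C$ Hermitian. A channel $\mathcal M_{A\to B}$ is *feasible* if $\operatorname{tr}[C\,\mathcal M(\Phi)]=q$. We call the constraint *normalized* if
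$$\pm C\le\mathbb 1_B\otimes F_R\quad\text{for some state }F. \tag{2.1}$$
Equivalently, $C=F^{1/2}HF^{1/2}$ with $\|H\|\le1$. Any $C$ is normalized after division by $d\|C\|$.

On input $\sigma$, the constraint is measured by $H^\sigma=\sigma_R^{-1/2}C\sigma_R^{-1/2}$. For a channel $\mathcal E_{A^n\to B^n}$ and a test $0\le P_{B^nR^n}\le1$, define
$$\mathrm{out}(\mathcal E,\sigma,\eta)=\operatorname{tr}\big[\{|\overline{H^\sigma}-q|>\eta\}\,\mathcal E(\sigma_{AR}^{\otimes n})\big],\qquad
\mathrm{rej}(\mathcal E,\sigma)=\operatorname{tr}\big[(1-P)\,\mathcal E(\sigma_{AR}^{\otimes n})\big].$$
With $J$ constraints, $\mathrm{out}$ denotes the largest of the $J$ values.

**Definition 2.1** ([1, §6.B]). The test $P$ is an *approximate microcanonical channel operator* if, for every channel $\mathcal E$:

- **(a)** if $\mathrm{rej}(\mathcal E,\sigma)\le\epsilon$ for all $\sigma\ge y$, then $\mathrm{out}(\mathcal E,\sigma,\eta)\le\delta$ for all $\sigma\ge\nu y$;
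- **(b)** if $\mathrm{out}(\mathcal E,\sigma,\eta')\le\delta'$ for all $\sigma\ge y'$, then $\mathrm{rej}(\mathcal E,\sigma)\le\epsilon'$ for all $\sigma\ge\nu'y'$.

Condition (a) is empty if no channel passes the test. The two conditions can be chained when $\nu'y'\le y$ and $\epsilon'\le\epsilon$, and our lower bounds concern this situation.

## 3. Construction of a microcanonical channel operator

**Theorem 3.1.** *There is a universal constant $k_0$ with the following property. Given $J$ normalized constraints, $n\geq1$ and $0\le\eta'<\eta\le1$, there is a permutation-invariant test $P$ such that, for every channel $\mathcal E$, every $y>0$ and every $\sigma\ge y$,*
$$\mathrm{out}(\mathcal E,\sigma,\eta)\le2J\,\mathrm{rej}(\mathcal E,\sigma)+f,\qquad
\mathrm{rej}(\mathcal E,\sigma)\le2\,\mathrm{out}(\mathcal E,\sigma,\eta')+f, \tag{3.1}$$
*where $f=\exp\big(k_0d-ny(\eta-\eta')^2/k_0\big)$.*

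These bounds hold for each input separately, so Definition 2.1 is satisfied with $\nu=\nu'=1$. The test is the following protocol.

1. Choose one constraint $(C,q)$ uniformly. Put each copy in a set $T$ independently with probability $1/2$.
2. Measure the copies of $R$ outside $T$ with the pretty good measurement of Lemma A.1, obtaining a state $\tau$.
3. Measure $\widetilde V=\frac2n\sum_{i\in T}(\tau^{-1/2}C\tau^{-1/2})_i$.
4. Reject if $|\widetilde V-q|>(\eta+\eta')/2$.

*Proof.* The rejection probability is an average over the constraints, so it suffices to treat $J=1$. Write $\Delta=\eta-\eta'$, $H=H^\sigma$, and $\sigma$ for $\sigma_R$. We compare both $\overline H$ and $\widetilde V$ with $V=\frac2n\sum_{i\in T}H_i$.

The observables $V$ and $\overline H$ commute, and $n(V-\overline H)=\sum_i\pm H_i$ with independent random signs. By (2.1), $\|H\|\le1/y$ and $H^2\le y^{-1}\sigma^{-1/2}F\sigma^{-1/2}$. The marginal of $\mathcal E(\sigma_{AR}^{\otimes n})$ on $R^n$ is $\sigma^{\otimes n}$. Hence, for $|\lambda|\le y$,
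$$\mathbb E\,e^{\lambda n(V-\overline H)}=\operatorname{tr}\big[\cosh(\lambda H)^{\otimes n}\mathcal E(\sigma_{AR}^{\otimes n})\big]\le(1+\lambda^2/y)^n .$$
Taking $\lambda=\pm y\Delta/8$ gives
$$\Pr[\,|V-\overline H|>\Delta/4\,]\le2e^{-ny\Delta^2/64}. \tag{3.2}$$

Let $\xi=\Delta/1000$ and $\Xi=\tau^{-1/2}\sigma^{1/2}-1$. At least $n/4$ copies lie outside $T$, except with probability $e^{-n/8}$. By Lemma A.1, $\|\Xi\|\le\xi$ except with probability $\exp(O(d)-\Omega(ny\Delta^2))$. Condition on such $T$ and $\tau$.

Put $F'=F+2\xi^{-2}\Xi^\dagger F\Xi$, so that $\operatorname{tr}F'\le3$. By (2.1) and the Cauchy–Schwarz inequality,
$$\pm\big[(1+\Xi)^\dagger C(1+\Xi)-C\big]\le\xi F+(\xi^{-1}+1)\,\Xi^\dagger F\Xi\le\xi F' .$$
Therefore $H$ and $\tau^{-1/2}C\tau^{-1/2}$ satisfy the hypotheses of Lemma A.2, in either order, with $Q=2\sigma^{-1/2}F'\sigma^{-1/2}$ and $b=6/y$. The operator $Q$ acts on $R$ alone, and the copies of $R$ in $T$ are still in the state $\sigma^{\otimes|T|}$. The quantity $\Lambda$ of that lemma is thus at most $e^{24s\xi n}$, where $s=y\xi/48$. With $g=n\Delta/8$, the lemma's error term is at most $16e^{-sn\Delta/32}$.

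Averaging over $T$ and $\tau$, we find for every $a\ge0$ that
$$\Pr[\,|\widetilde V-q|>a+\Delta/4\,]\le2\Pr[\,|V-q|>a\,]+\exp\big(O(d)-\Omega(ny\Delta^2)\big).$$
The same holds with $V$ and $\widetilde V$ exchanged. Together with (3.2), these inequalities give (3.1). ∎

To obtain a projector, fix $0<\theta<1$ and set $\widehat P=\{1-P\le\theta\}$. Then
$$1-\widehat P\le(1-P)/\theta,\qquad 1-P\le(1-\widehat P)+\theta. \tag{3.3}$$

## 4. A constraint violation that no test detects

In this section $B$ is a qubit with Pauli operator $Z$, and the only constraint is
$$C=Z_B\otimes\mathbb 1_R/d,\qquad q=0. \tag{4.1}$$
It is normalized, and its thermal channel is the completely depolarizing channel.

**Theorem 4.1.** *For every $\kappa\in(0,\frac12]$ there are $c,d_0>0$ with the following property. Let*
$$d\ge d_0,\qquad y\le\frac1{8d},\qquad n\ge\frac{d_0d}{y},\qquad\eta=c\sqrt{\frac d{ny}} .$$
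*Suppose that $P$ satisfies condition (b) for the constraint (4.1), with some $\epsilon'$ and with*
$$\eta'=\kappa\eta,\qquad\delta'=e^{-\kappa^2c^2d^2/7},\qquad y'=y/2,\qquad\nu'=2.$$
*Then there are a channel $\mathcal E$ and a state $\sigma_*\ge2y$ such that*
$$\max_{\sigma\ge y}\mathrm{rej}(\mathcal E,\sigma)\le\epsilon'+\kappa,\qquad\mathrm{out}(\mathcal E,\sigma_*,\eta)\ge1-\kappa. \tag{4.2}$$
*If $P$ also satisfies (a) with these $\eta,y$, with $\nu\le2$ and with $\epsilon>\epsilon'$, then*
$$\delta\ge(1-\kappa)\min\{1,(\epsilon-\epsilon')/\kappa\}. \tag{4.3}$$

The idea is as follows. On a large block, the input is proportional to $1+S$, where $S$ is a small random matrix known to the channel but not to the test. The channel makes a weak collective measurement, with a matrix-valued outcome $G$. This multiplies the state by roughly $1+G$, so the test effectively sees only $S+G$. The channel then measures each copy along a direction correlated with $G-S$. The correlation with $G$ produces a violation. But $G-S$ and $S+G$ are nearly independent, so the test sees an apparently innocent choice of direction.

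Condition (a) makes the task harder, because the violating channel must pass on *all* inputs, including inputs chosen to reveal $S$. We first restrict the violation to a small neighborhood of one input. We then show that, however an input is chosen in that neighborhood, the output averaged over $S$ can be imitated by channels with sharp statistics.

### 4.A. Parameters

Let $K_0$ be the constant of Lemma A.3. Set $K=63K_0+12$ and $c=1/(360K)$. Write $A=\mathbb C|0\rangle\oplus\mathbb C^p$, and define
$$p=d-1,\qquad D=p^2-1,\qquad t=4yp\le\tfrac12,\qquad\bar m=tn,\qquad r^2=\frac D{100\,\bar m}.$$
Then $\frac1{30}\sqrt{d/(ny)}\le r\le\frac1{20}\sqrt{d/(ny)}$, and in particular $\eta\le r/(12K)$.

Here and in Appendix B, the constants in $O(\cdot)$ depend only on $\kappa$. The notation $o(\cdot)$ refers to $d_0\to\infty$, uniformly in everything except $\kappa$. Thus $1/d=o(1)$ and $r=o(1)$.

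Let $\mathcal H$ be the $D$-dimensional space of traceless Hermitian $p\times p$ matrices. Give it the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)/p$ and the associated norm $|X|$, so that $|X|\le\|X\|\le\sqrt p\,|X|$. We use the following unitarily invariant probability densities on $\mathcal H$:

- $\gamma(X)\propto e^{-50\bar m|X|^2}$, which has $\mathbb E|X|^2=r^2$;
- $\gamma_1(X)\propto e^{-101\bar m|X|^2}$, and $\gamma_2(X)=\int dU\,\gamma_1(U)\gamma(X+2U)$;
- $\mu$, which is $\gamma$ conditioned on $\|X\|\le Kr$;
- $w$, which is $\gamma_2$ conditioned on $\|X\|\le3Kr$.

By the standard norm estimate for the Gaussian unitary ensemble, $\|X\|\le3r$ with probability $1-o(1)$ under both $\gamma$ and $\gamma_1$. In particular, $\gamma\le\mu\le2\gamma$ on the support of $\mu$.

### 4.B. Feedback channels

For $X\in\mathcal H$ with $\|X\|\le3Kr$, let $\mathcal M_X$ perform the measurement with effects $\frac12\big(1\pm(0\oplus X)/(3Kr)\big)$ and output the corresponding eigenstate of $Z$. This channel is feasible because $X$ is traceless.

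Let $\zeta_m=\int\mu(dG)\,(1+G)^{\otimes m}$. This positive definite operator is a scalar on each Schur–Weyl block. A *feedback channel* acts on $A^n$ as follows.

1. Measure whether each copy lies in $\mathbb C^p$. Let $I$ be the set of copies that do, and let $m=|I|$.
2. On these copies, apply the instrument with Kraus operators $\big((1+G)^{1/2}\big)^{\otimes m}\zeta_m^{-1/2}$, indexed by $G$ with the measure $\mu$.
3. Draw $X$ from some density $\beta(X|I,G)$, and apply $\mathcal M_X^{\otimes n}$.

**Lemma 4.2** (Limited feedback keeps the statistics sharp). *If $\beta(\cdot|I,G)\le e^kw$ for all $I$ and $G$, then the feedback channel $\mathcal E$ satisfies*
$$\mathrm{out}(\mathcal E,\sigma,\kappa\eta)\le2\exp(k-\kappa^2c^2d^2/6)\qquad\text{for all }\sigma\ge y/2 .$$
*The same bound holds with $k=0$ for every feasible i.i.d. channel.*

*Proof.* For a feasible channel, the outcome of $H^\sigma=Z\otimes(d\sigma_R)^{-1}$ has mean zero. Its absolute value and its second moment are both at most $2/(dy)$. Bernstein's inequality gives
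$$\mathrm{out}(\mathcal M^{\otimes n},\sigma,x)\le2e^{-ndyx^2/6}\qquad(0\le x\le1). \tag{4.4}$$

Suppose next that $\beta=w$. The effect of each output string in step 3, averaged over $X\sim w$, commutes with the projectors of step 1. On the copies in $I$ it commutes with every $U^{\otimes m}$. It is therefore a combination of permutations, and it commutes with the Kraus operators of step 2. So steps 1 and 2 do not affect the output, and the channel equals $\int w(dX)\,\mathcal M_X^{\otimes n}$.

For general $\beta$, the channel is at most $e^k$ times this mixture in the completely positive order. The claim follows from (4.4). ∎

We now define the violating channels. Call $I$ *typical* if $|m-\bar m|\le r\bar m$. For $S\in\mathcal H$ with $\|S\|\le Kr$, let
$$\sigma_S=(1-t)\oplus\frac tp(1+S).$$
Note that $\sigma_S\ge2y$. Let $\mathcal B_S$ be the feedback channel that, for typical $I$, chooses
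$$X=G-WSW^\dagger+N,\qquad N\sim\mu . \tag{4.5}$$
Here $W$ is the unitary factor in the polar decomposition of $(1+G)^{1/2}(1+S)^{1/2}$, so $\|W-1\|=O(r)$. For atypical $I$, the channel draws $X\sim w$.

**Lemma 4.3** (The constraint is violated). *The set*
$$\mathcal S=\{S:\ \|S\|\le3r,\ \ \mathrm{out}(\mathcal B_S,\sigma_S,\eta)\ge1-\kappa/2\}$$
*has $\mu(\mathcal S)\ge1/2$.*

**Lemma 4.4** (The violation is hidden). *Let $P$ be as in Theorem 4.1. There is an $S\in\mathcal S$ such that $\mathrm{rej}(\mathcal B_S,\sigma)\le\epsilon'+\kappa/2$ for every $\sigma\ge y$ with $\|\sigma^{1/2}-\sigma_S^{1/2}\|_2<K_0\sqrt{d/n}$.*

Both lemmas hold for large $d_0$. They are proved in Appendix B.

### 4.C. Proof of Theorem 4.1

Take $S$ from Lemma 4.4 and put $\sigma_*=\sigma_S$. Let $\mathcal R$ be the completely depolarizing channel on $n$ copies. By Lemma 4.2 and condition (b), $\mathrm{rej}(\mathcal R,\sigma)\le\epsilon'$ for all $\sigma\ge y$.

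Apply Lemma A.3 to $\sigma_*$, $\mathcal B_S$ and $\mathcal R$. On every input, the output of the resulting channel $\mathcal E$ is within $\kappa/2$ of a mixture of the outputs of $\mathcal B_S$ and $\mathcal R$. The weight of $\mathcal B_S$ is one at $\sigma_*$, and it is zero outside the neighborhood in Lemma 4.4. This proves (4.2).

For (4.3), let $s=\min\{1,(\epsilon-\epsilon')/\kappa\}$. The channel $s\mathcal E+(1-s)\mathcal R$ meets the hypothesis of (a), and its value of $\mathrm{out}$ at $\sigma_*$ is at least $s(1-\kappa)$. ∎

## 5. The optimal exponent and the optimal number of copies

### 5.A. The exponent is linear in $y$

The next example is independent of §4 and is unaffected by polynomial prefactors. Let $A=B=\mathbb C\oplus\mathbb C^2$. Let $\Pi$ project onto $\mathbb C^2$, and let $Z,X$ be Pauli operators on that block, extended by zero. Consider
$$C=\tfrac14\big(|Z\rangle\!\rangle\langle\!\langle Z|-|X\rangle\!\rangle\langle\!\langle X|\big),\qquad q=0. \tag{5.1}$$
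This constraint is normalized, with $F=\Pi/2$.

**Theorem 5.1.** *Fix $0<y\le1/8$ and $0<\eta\le10^{-5}$, and let $\sigma_*=\mathrm{diag}(1-4y,2y,2y)$. There are channels $\mathcal E_n$ with $\mathrm{out}(\mathcal E_n,\sigma_*,\eta)\to1$ and with the following property. If $P$ satisfies (b) for (5.1) with $\nu'y'\le y/2$ and $\epsilon'\le e^{-1000ny\eta}$, for any $\eta',\delta'\ge0$, then*
$$\max_{\sigma\ge y}\mathrm{rej}(\mathcal E_n,\sigma)\le3e^{-ny\eta}.$$

Suppose one sequence of tests obeys (1.2) in both (a) and (b), for all thresholds, with $\nu=\nu'=2$ and an exponent $E(y)>0$. The theorem then forces $E(y/4)\le1000\,y\eta$.

*Proof.* Let $\mathcal M$ have the Kraus operators $\Pi$ and $1-\Pi$. Since $C$ annihilates $|\Pi\rangle\!\rangle$ and $|1-\Pi\rangle\!\rangle$, the outcome of $H^\sigma$ is zero with certainty for every full-rank $\sigma$. Thus
$$\mathrm{rej}(\mathcal M^{\otimes n},\sigma)\le\epsilon'\qquad\text{for all }\sigma\ge y/2. \tag{5.2}$$

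Let $\theta=\arcsin\sqrt{2\eta}$ and $U=e^{i\theta Z}$. The channel $\mathcal M'=\mathcal M(U\cdot U^\dagger)$ has constraint value $\frac14|\operatorname{tr}ZU|^2=2\eta$. Let $\mathcal E_n$ measure $\Pi$ on every copy, and apply $U^{\otimes n}$ if at most $8ny$ copies lie in $\Pi$. By the law of large numbers, $\mathrm{out}(\mathcal E_n,\sigma_*,\eta)\to1$.

Fix $\sigma\ge y$. If $\operatorname{tr}\Pi\sigma\ge16y$, the rotation occurs with probability at most $e^{-2ny}$, and (5.2) gives the claim. Otherwise we use
$$\mathrm{rej}(\mathcal E_n,\sigma)\le\epsilon'+\mathrm{rej}(\mathcal M'^{\otimes n},\sigma)$$
and bound the last term by analytic continuation in the input.

Put $h=\sigma^{1/2}$ and write $(U-1)h=e_1+ie_2$ with $e_1,e_2$ Hermitian. Then $\|e_1\|_2,\|e_2\|_2\le4\theta\sqrt y$. For $|z|\le2$, define
$$e(z)=e_1+ze_2,\qquad v(z)=e^{-n\operatorname{tr}[he(z)]}\,\big[\mathcal M^{\dagger\otimes n}(1-P)\big]^{1/2}\,|h+e(z)\rangle\!\rangle^{\otimes n}.$$
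We have $\|h+e\|_2^2=1+2\operatorname{Re}\operatorname{tr}[he]+\|e\|_2^2$. Consequently $\|v(z)\|^2\le e^{n\|e(z)\|_2^2}\le e^{303ny\eta}$.

For real $z$, the matrix $h+e(z)$ is proportional to the square root of a state that is at least $y(1-12\theta)^2/(1+12\theta)^2\ge y/2$. By (5.2), the bound on $\|v(z)\|^2$ then gains a factor $\epsilon'$.

The function $\log\|v(z)\|$ is subharmonic. In the upper half-disc of radius $2$, the diameter has harmonic measure $1-\frac4\pi\arctan\frac12>\frac25$ at $z=i$. Moreover $h+e(i)=Uh$ has unit Hilbert–Schmidt norm, so $\operatorname{Re}\operatorname{tr}[he(i)]\le0$. It follows that
$$\mathrm{rej}(\mathcal M'^{\otimes n},\sigma)\le\|v(i)\|^2\le\epsilon'^{\,2/5}e^{303ny\eta}\le e^{-97ny\eta}.\qquad∎$$

### 5.B. The number of copies

We now tie the parameters of Definition 2.1 to $(y,\eta,\epsilon)$. Call a test *accurate* if it satisfies (a) and (b) with
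$$\eta'=\eta/2,\quad y'=y/2,\quad\nu=\nu'=2,\quad\delta=5\epsilon,\quad\epsilon'=\epsilon/2,\quad\delta'=\epsilon^2/8,$$
and if $\mathrm{rej}(\mathcal M^{\otimes n},\sigma)\le\epsilon$ for every feasible $\mathcal M$ and every $\sigma\ge y$. The last requirement is the property from Ref. [1, §6.C] that makes the test useful. Let $n^*$ be the least $n$ at which every single normalized constraint of input dimension at most $d$ admits an accurate test.

**Corollary 5.2.** *For $d\ge2$, $y\le1/(8d)$, and $\eta,\epsilon$ below a universal constant,*
$$n^*=\Theta\!\left(\frac{d+\log(1/\epsilon)}{y\,\eta^2}\right).$$
*For every $n$ above a constant multiple of this value, the test can be a permutation-invariant projector.*

*Proof.* For such $n$, Theorem 3.1 holds with $f\le\epsilon^2/4$. Take $\theta=\epsilon$ in (3.3). Then (a) holds because $2(\epsilon+\epsilon)+f\le5\epsilon$, and (b) holds, for each input separately, because $(2\delta'+f)/\epsilon\le\epsilon/2$. For a feasible channel and $\sigma\ge y$, the outcome of $H^\sigma$ has absolute value and second moment at most $1/y$. Bernstein's inequality gives $\mathrm{out}(\mathcal M^{\otimes n},\sigma,\eta/2)\le\delta'$, so $\mathcal M^{\otimes n}$ is accepted.

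For the lower bound, let $n=n^*$. First take a qubit input with $C=\mathbb 1_B\otimes|1\rangle\langle1|$, $q=1$ and $\sigma=\mathrm{diag}(1-2y,2y)$. Every channel is feasible, and $2ny\overline{H^\sigma}$ has the law $\mathrm{Bin}(n,2y)$. We use the converse Chernoff bound [13]:
$$\Pr[\mathrm{Bin}(n,\pi)\le(1-x)n\pi]\ge e^{-9x^2n\pi}\qquad(\pi,x\le\tfrac12,\ \ x^2n\pi\ge3).$$
If $2ny\ge12$, apply it with $x=\max\{2\eta,\sqrt{3/(2ny)}\}$. Otherwise, the outcome zero has probability at least $e^{-24}$. In both cases (a) gives
$$5\epsilon\ge\exp(-27-72\,ny\eta^2). \tag{5.3}$$
Thus $ny\eta^2=\Omega(\log(1/\epsilon))$.

Next take $\kappa=1/20$ in Theorem 4.1. Set $d'=\lceil ny\eta^2/c^2\rceil$, and suppose that $d'\le d$. For small $\epsilon$, (5.3) ensures that $d'\ge d_0$ and $e^{-\kappa^2c^2d'^2/7}\le\epsilon^2/8$. The window $\eta_*=c\sqrt{d'/(ny)}$ lies in $[\eta,2\eta]$. Hence $\kappa\eta_*\le\eta/2$, and $n\ge d_0d'/y$ for small $\eta$.

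An accurate test for (4.1) in dimension $d'$ therefore meets all the hypotheses of Theorem 4.1. Then (4.3) gives $5\epsilon\ge9.5\epsilon$, a contradiction. Hence $ny\eta^2>c^2d$. ∎

## 6. Discussion

For one observable on states, the microcanonical projector works as soon as the statistics are sharp. For channels, these two thresholds can differ by a factor $d^2$. With $y=1/(8d)$, the observables measuring (4.1) have bounded norm, yet Theorem 4.1 excludes an accurate test at $n\asymp d^2/\eta^2$. This is the copy complexity of full state tomography [5], and it is exponential in the number of input qubits.

The cost comes from the unknown eigenbasis of the input. If inputs are promised to be diagonal in a known basis, counting frequencies gives Lemma A.1 with $\log d$ in place of $d$. The proof of Theorem 3.1 then makes the same replacement.

In fixed dimension, take $y=n^{-a}$ and $\eta=2\eta'=n^{-b}$. The errors of Ref. [1] vanish for $a+b<1/8$, while ours vanish for $a+2b<1$. By (5.3), this range cannot be enlarged for general constraints, as long as the test accepts feasible i.i.d. channels.

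Our lower bounds leave three questions open.

- The bound (4.3) is informative when $\delta$ is at most a constant multiple of $\epsilon-\epsilon'$, although that constant is arbitrary. We do not know whether the term $d$ survives when a very large ratio is allowed.
- Corollary 5.2 excludes each smaller $n$ by lowering the input dimension. We have not shown that one fixed constraint excludes all of them.
- Theorem 5.1 determines the power of $y$ when polynomial prefactors are allowed. It does not determine the best dependence on the gap $\eta-\eta'$ in that setting.

## Appendix A. General lemmas

The pretty good measurement on $m$ copies has the effects $\zeta^{-1}\tau^{\otimes m}d\tau$. Here $d\tau$ is the Hilbert–Schmidt probability measure on states, and $\zeta=\int d\tau\,\tau^{\otimes m}$.

**Lemma A.1** (Relative estimation). *There is a universal $k$ such that, on $\sigma^{\otimes m}$ with $\sigma\ge y$, and for $0<\xi\le1$,*
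$$\Pr\big[\|\tau^{-1/2}\sigma^{1/2}-1\|>\xi\big]\le\exp(kd-my\xi^2/k).$$

*Proof.* The Haar integral $\int dU\,|U\rangle\!\rangle\langle\!\langle U|^{\otimes m}$ is proportional to $\zeta^{-1}$ times the projector onto the symmetric subspace [1, Proposition 6.4]. Taking its expectation in $|\tau^{1/2}\sigma^{1/2}\rangle\!\rangle^{\otimes m}$ gives
$$\operatorname{tr}[\zeta^{-1}\tau^{\otimes m}\sigma^{\otimes m}]\propto\int dU\,|\operatorname{tr}\sigma^{1/2}\tau^{1/2}U|^{2m}.$$
So, as in Ref. [6], $\tau$ is the marginal of a random unit vector $|M\rangle\!\rangle$ with density proportional to $|\operatorname{tr}\sigma^{1/2}M|^{2m}$. Equivalently,
$$\tau=\frac{\tilde\tau}{1+\|E\|_2^2},\qquad\tilde\tau=(\sigma^{1/2}+E)(\sigma^{1/2}+E)^\dagger,\qquad E=\frac{N-\operatorname{tr}(\sigma^{1/2}N)\,\sigma^{1/2}}a .$$
Here $N$ has independent standard complex Gaussian entries, and $a^2$ is an independent Gamma variable of shape $m+1$.

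Let $x=\xi/5$. We have $\Pr[a^2<m/2]\le e^{-\Omega(m)}$ and the standard bound $\Pr[\|N\|>u]\le e^{O(d)-\Omega(u^2)}$. Also, $\operatorname{tr}(\sigma^{1/2}N)$ is a standard complex Gaussian. Hence $\|E\|\le x\sqrt y$, except with a probability of the claimed size.

On this event, write $\sigma^{1/2}+E=\tilde\tau^{1/2}U$ with $U$ unitary. Then
$$\tilde\tau^{1/2}(U-1)+(U-1)\sigma^{1/2}=E-UE^\dagger .$$
Solving this Sylvester equation gives $\|U-1\|\le2\|E\|/\sqrt y\le2x$ (cf. [12]). Next, $\tilde\tau^{-1/2}\sigma^{1/2}=U-\tilde\tau^{-1/2}E$, and the last term has norm at most $x/(1-x)$. Finally, $\|E\|_2^2\le dyx^2\le x^2$. Together these bounds give $\|\tau^{-1/2}\sigma^{1/2}-1\|\le5x$. ∎

**Lemma A.2** (Comparing noncommuting sums). *Let $X,Y,Q$ be one-copy observables with*
$$\pm X\le Q,\qquad\pm Y\le Q,\qquad\pm(X-Y)\le\xi Q,\qquad\|Q\|\le b,$$
*where $0<\xi\le1$. Let $\rho$ be any state on $\ell$ copies. Put $s=\xi/(8b)$ and $\Lambda=\operatorname{tr}[\rho\,(1+4s\xi Q)^{\otimes\ell}]$. For any interval $[a_-,a_+]$ and any $g>0$,*
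$$\Pr\big[\Sigma Y\notin[a_--g,a_++g]\big]\le2\Pr\big[\Sigma X\notin[a_-,a_+]\big]+16\Lambda e^{-sg/2}.$$

*Proof.* We may assume $sg\ge2$, since otherwise the bound is trivial. Let $\psi$ purify $\rho$, and let $z=\alpha+i\omega$ with $\alpha\ge0$ and $|z|\le s$.

Every word of length $j$ in $X$ and $Y$ has the form $Q^{1/2}TQ^{1/2}$ with $\|T\|\le b^{j-1}$. Expanding the exponentials gives
$$e^{-\bar zX}e^{2\alpha Y}e^{-zX}\le1+2s\xi Q+\frac{e^{4sb}-1-4sb}b\,Q\le1+4s\xi Q .$$
With $a=a_+$, this implies
$$\big\|\{\Sigma Y>a+g\}\,e^{-z\Sigma X}\psi\big\|\le e^{-\alpha(a+g)}\sqrt\Lambda . \tag{A.1}$$
This bound also holds on the whole imaginary axis, since $\Lambda\ge1$.

Let $\chi(x)$ be the probability that a Gaussian of mean $x$ and variance $g/(2s)$ is at most $a+g/2$. Then $1-\chi(x)\le e^{-sg/4}$ for $x\le a$. Laplace inversion gives
$$\chi(x)=\frac1{2\pi i}\int\exp\Big(z(a+g/2-x)+\frac{gz^2}{4s}\Big)\frac{dz}z .$$
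Take the contour along the imaginary axis, passing the origin on the right along the semicircle $|z|=s$.

Substitute $\Sigma X$ for $x$ and use (A.1). The integrand is bounded in norm by
$$\frac{\sqrt\Lambda}{|z|}\exp\Big(-\frac{\alpha g}2+\frac{g(\alpha^2-\omega^2)}{4s}\Big).$$
On the semicircle the exponent is at most $-sg/4$, so this part contributes at most $\frac12\sqrt\Lambda\,e^{-sg/4}$. The two rays contribute at most $\frac2{\pi sg}\sqrt\Lambda\,e^{-sg/4}$.

Splitting $\psi=(1-\chi(\Sigma X))\psi+\chi(\Sigma X)\psi$, we obtain
$$\|\{\Sigma Y>a+g\}\psi\|\le\|\{\Sigma X>a\}\psi\|+2\sqrt\Lambda\,e^{-sg/4}.$$
Square this inequality and add the corresponding one for $-X$ and $-Y$. ∎

**Lemma A.3** (Switching a channel on near one input). *For every $\kappa>0$ there is a $K_0$ with the following property. Let $\sigma_*\ge y$, $d\ge2$ and $n\ge d/y$, and let $\mathcal B,\mathcal R$ be channels $A^n\to B^n$. There are a channel $\mathcal E$ and weights $\pi(\sigma)\in[0,1]$ such that, for every $\sigma$,*
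$$\tfrac12\big\|\big[\mathcal E-\pi(\sigma)\mathcal B-(1-\pi(\sigma))\mathcal R\big](\sigma_{AR}^{\otimes n})\big\|_1\le\kappa/2 .$$
*Moreover $\pi(\sigma_*)=1$, and $\pi(\sigma)=0$ whenever $\|\sigma^{1/2}-\sigma_*^{1/2}\|_2\ge K_0\sqrt{d/n}$.*

*Proof.* Work in an eigenbasis of $\sigma_*$, with eigenvalues $s_a$, and let $E=\sigma-\sigma_*$. The Bures $\chi^2$-divergence is $\chi=\sum_{ab}2|E_{ab}|^2/(s_a+s_b)$. The fidelity $F$ satisfies $F^2\le\operatorname{tr}\sigma^{1/2}\sigma_*^{1/2}$ and $2(1-F)\le\chi$ [9, §3.1]. Hence $\|\sigma^{1/2}-\sigma_*^{1/2}\|_2^2\le2\chi$.

Following Ref. [9], define
$$\Omega=\sum_{ab}\frac2{s_a+s_b}|ab\rangle\langle ba|,\qquad\hat x=\frac nd\binom n2^{-1}\sum_{i<j}(\Omega_{ij}-1).$$
In $\sigma^{\otimes n}$, the mean of $\hat x$ is $x=n\chi/d$. Let $M_{ab}=2E_{ab}/(s_a+s_b)$, so that $\operatorname{tr}_2[\Omega(1\otimes\sigma)]=1+M$. Only equal or overlapping pairs contribute to the variance, which gives
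$$\operatorname{Var}\hat x\le\frac4{d^2}\operatorname{tr}[\sigma^{\otimes2}\Omega^2]+\frac{4n}{d^2}\operatorname{tr}[\sigma M^2].$$
We have $\operatorname{tr}[\sigma_*^{\otimes2}\Omega^2]\le d^2$ and $\operatorname{tr}[\sigma_*M^2]=\chi$. Also $\|\sigma_*^{-1/2}E\sigma_*^{-1/2}\|_2^2\le\chi/y\le x$, so $\sigma\le(1+\sqrt x)\sigma_*$. Therefore $\operatorname{Var}\hat x\le14(1+x)^{3/2}$.

Fix $\theta_0\ge1$ and an integer $N$. The channel $\mathcal E$ picks $j\in\{1,\dots,N\}$ uniformly and measures the projector $\{\hat x\le\theta_j\}$, where $\theta_j=4^j\theta_0$. It applies $\mathcal B$ on success and $\mathcal R$ otherwise. Let $\pi(\sigma)$ be the fraction of indices with $x\le\theta_j$.

For all but at most one $j$, we have $|x-\theta_j|\ge\max\{x,\theta_j\}/2$. For these $j$, Chebyshev's inequality shows that the outcome correctly reports whether $x\le\theta_j$, except with probability $160/\sqrt{\theta_0}$. By the gentle measurement lemma, the trace distance in the claim is at most $1/N+2(160/\sqrt{\theta_0})^{1/2}$. Choose $N$ and $\theta_0$ to make this at most $\kappa/2$, and set $K_0^2=3\theta_N$. ∎

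## Appendix B. Proofs for the lower bound

### B.1. The constraint is violated: Proof of Lemma 4.3

Draw $S\sim\mu$ and run $\mathcal B_S$ on the input $\sigma_S$. We show that the outcome of $\overline{H^{\sigma_S}}$ exceeds $\eta$ with probability $1-o(1)$. The lemma then follows from Markov's inequality. The set $I$ is typical with probability at least $1-100/D$, so we fix a typical $I$.

**Reduction to an observable on the copies in $I$.** We can implement $\mathcal M_X$ by measuring $0\oplus X$, with outcome $x_i$, and then tossing a $\pm1$ coin of mean $x_i/(3Kr)$. Averaged over $I$, the coins add a variance of at most $1/(ndy)=O(r^2/D)$ to the statistic. Up to an error that is $o(r)$ in probability, the statistic is therefore the outcome of
$$\frac1{3Kr}\cdot\frac{pm}{d\bar m}\cdot\overline{X\otimes Y},\qquad Y=(1+S^T)^{-1}. \tag{B.1}$$
In the rest of this proof, averages run over the $m$ copies in $I$.

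Let $g=(1+G)^{1/2}$ and $h=(1+S)^{1/2}$. After step 2, these copies are described by
$$\Psi=p^{-m/2}\,\zeta_m^{-1/2}\,|gh\rangle\!\rangle^{\otimes m}.$$
We regard $\Psi$ as a unit vector in the $L^2$ space over $(S,G,N)\sim\mu^{\otimes3}$. Write $O\approx O'$ if $\|(O-O')\Psi\|=o(r^2)$. We claim that
$$\overline{X\otimes Y}\approx|G|^2-\langle G,S\rangle . \tag{B.2}$$

**The terms of $\overline{X\otimes1}$.** The marginal of $\Psi$ on $A^m$ is $p^{-m}\zeta_m^{-1}(gh^2g)^{\otimes m}$. Integrating over $S$ gives $((1+G)/p)^{\otimes m}$. In this state, $\overline G$ has mean $|G|^2$ and variance $O(r^2/m)=O(r^4/D)$. Thus $\overline G\approx|G|^2$.

Next, $W^\dagger gh^2gW=hg^2h$. Conjugating by $W^\dagger$ and integrating over $G$ instead, the same argument gives $\overline{WSW^\dagger}\approx|S|^2$.

Finally, $\mathbb E_N\overline N^{\,2}$ is a combination of permutations, so the instrument does not change its expectation. In $((1+S)/p)^{\otimes m}$, this expectation is at most $\mathbb E\langle N,S\rangle^2+O(r^2/m)=O(r^4/D)$. Thus $\overline N\approx0$, and likewise $\langle N,S\rangle\approx0$. By (4.5),
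$$\overline{X\otimes1}\approx|G|^2-|S|^2 . \tag{B.3}$$

**The remaining term.** Let $\phi$ be the projector onto $|\mathbb 1\rangle\!\rangle/\sqrt p$. The operators $\zeta_m$ and $1\otimes\zeta_{m-1}$ commute, and
$$(1-Kr)\,1\otimes\zeta_{m-1}\le\zeta_m\le(1+Kr)\,1\otimes\zeta_{m-1}.$$
In the expression $\Psi=g^{\otimes m}\zeta_m^{-1/2}|h/\sqrt p\rangle\!\rangle^{\otimes m}$, replace $\zeta_m$ by $1\otimes\zeta_{m-1}$. Then replace $g$ and $h$ by the identity on the first copy. Each replacement changes the vector by $O(r)$, and the resulting vector has its first copy in $\phi$. Hence $\|(1-\phi_1)\Psi\|=O(r)$.

Let $T=X\otimes(Y-1)$ and $T'=T-\operatorname{tr}[\phi T]$. Then $\|T'\|=O(r^2)$ and $\phi_1T_1'T_2'\phi_1=0$. By permutation symmetry,
$$\|\overline{T'}\Psi\|^2\le O(r^4/m)+|\langle\Psi|T'_1T'_2|\Psi\rangle|=O(r^4/m+r^5).$$
Moreover, $\operatorname{tr}[\phi T]=-\langle X,S\rangle+O(r^3)$. Therefore
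$$\overline T\approx-\langle X,S\rangle\approx|S|^2-\langle G,S\rangle .$$
Adding (B.3) proves (B.2).

**The size of the bias.** The outcome $G$ has marginal law $\mu$, so $|G|^2\ge0.9r^2$ with probability $1-o(1)$. It remains to bound $\langle G,S\rangle$.

On any Schur–Weyl block, the eigenvalues of $(1+G)^{\otimes m}$ have geometric mean $\det(1+G)^{m/p}\ge e^{-m|G|^2}$. The arithmetic–geometric mean inequality and Jensen's inequality give $\zeta_m\ge e^{-2mr^2}$. So the joint density of $(S,G)$ with respect to $\mu\otimes\mu$ satisfies
$$p^{-m}\operatorname{tr}\big[\zeta_m^{-1}(hg^2h)^{\otimes m}\big]\le e^{2mr^2+m\langle G,S\rangle}.$$
A Gaussian integral gives $\mathbb E_{\gamma\otimes\gamma}\,e^{50\bar m\langle G,S\rangle}=(4/3)^{D/2}$. Using $\mu\le2\gamma$ and $mr^2\le0.011D$, we find
$$\Pr[\langle G,S\rangle\ge r^2/2]\le4\,(4/3)^{D/2}\,e^{2mr^2-(50\bar m-m)r^2/2}\le4e^{-0.07D}.$$

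Thus the outcome of $\overline{X\otimes Y}$ is at least $r^2/3$ with probability $1-o(1)$. By (B.1), the statistic is then at least $(1-o(1))\,r/(9K)$, which exceeds $\eta$. ∎

### B.2. The violation is hidden: Proof of Lemma 4.4

Let $\rho=K_0\sqrt{d/n}$, and suppose that the lemma fails. For each $S\in\mathcal S$ there is then a state $\sigma(S)\ge y$ with
$$\|\sigma(S)^{1/2}-\sigma_S^{1/2}\|_2<\rho,\qquad\mathrm{rej}(\mathcal B_S,\sigma(S))>\epsilon'+\kappa/2. \tag{B.4}$$
Both conditions are open. We can therefore make $\sigma(S)$ measurable by taking the first suitable element of a countable dense set.

**Step 1: Fixing the input outside the large block.** Write
$$\sigma(S)^{1/2}=\begin{pmatrix}a&b^\dagger\\ b&\ell h'\end{pmatrix}=(1\oplus h')\,\Gamma_0,\qquad\Gamma_0=\begin{pmatrix}a&b^\dagger\\ h'^{-1}b&\ell\mathbb 1\end{pmatrix},$$
where $\ell>0$ and $h'=(1+S')^{1/2}$ with $S'\in\mathcal H$. The lower block of $\sigma_S^{1/2}$ is $\sqrt{t/p}\,h$, with $h=(1+S)^{1/2}$. Hence (B.4) gives
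$$|\ell\sqrt p-\sqrt t|\le\rho,\qquad|h'-h|\le2\rho/\sqrt t=20K_0r/\sqrt{p-1}.$$
It follows that
$$|S'-S|\le63K_0r/\sqrt p=o(r),\qquad\|S'\|\le(K-9)r. \tag{B.5}$$

The matrices with a scalar lower block form a space of real dimension $4d$. In this space, $\Gamma_0$ lies within Hilbert–Schmidt distance $2\rho$ of $\sqrt{1-t}\oplus\sqrt{t/p}\,\mathbb 1$. This ball has a net of mesh $1/(d\sqrt n)$ with at most $(1+4K_0d^{3/2})^{4d}=e^{o(D)}$ points. Round $\Gamma_0$ to the net. Some point $\Gamma$ is used by a set $\mathcal S_\Gamma\subseteq\mathcal S$ with $\mu(\mathcal S_\Gamma)\ge e^{-o(D)}$. We fix this $\Gamma$.

For any $S'\in\mathcal H$ with $\|S'\|\le Kr$, let $\psi_{S'}$ be the unit vector proportional to $|(1\oplus(1+S')^{1/2})\Gamma\rangle\!\rangle$. For $S\in\mathcal S_\Gamma$, the input $\sigma(S)_{AR}^{\otimes n}$ is within trace distance $O(1/d)$ of $\psi_{S'(S)}^{\otimes n}$.

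Let $u$ be the lower left block of $\Gamma$, so that $\|u\|\le2\rho$. Since $S'$ is traceless,
$$\|(1\oplus h')\Gamma\|_2^{2n}=\big(\|\Gamma\|_2^2+u^\dagger S'u\big)^n=\|\Gamma\|_2^{2n}\,e^{o(D)}. \tag{B.6}$$

**Step 2: What the test can see.** Run any feedback channel on $\psi_{S'}^{\otimes n}$. Given the outcome $G$, define $L\in\mathcal H$ and a unitary $W'$ by
$$1+L=\frac{h'(1+G)h'}{1+\langle S',G\rangle},\qquad(1+G)^{1/2}h'=\sqrt{1+\langle S',G\rangle}\;W'(1+L)^{1/2}.$$
Let $\Gamma_{\rm top}$ be the first row of $\Gamma$, and let $\Gamma_{\rm bot}$ consist of the other rows. The unnormalized state after step 2 is
$$(1+\langle S',G\rangle)^{m/2}\,W'^{\otimes I}\,\Theta(I,L),\qquad
\Theta(I,L)=|\Gamma_{\rm top}\rangle\!\rangle^{\otimes I^c}\otimes\zeta_m^{-1/2}|(1+L)^{1/2}\Gamma_{\rm bot}\rangle\!\rangle^{\otimes I}.$$
The unitary $W'$ can be absorbed into the final measurement. The conditional output state on $B^nR^n$ therefore depends only on the *label*
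$$(I,\ L,\ X'),\qquad X'=W'^\dagger XW'.$$
In particular, it has no further dependence on $S$ or $S'$.

The map $G\mapsto L$ is injective, with inverse given by $1+G\propto h'^{-1}(1+L)h'^{-1}$. When $G$ or $L$ has norm $O(r)$, we have $\|L-S'-G\|=O(r^2)$ and $\|W'-1\|=O(r)$. The derivative of the map is $1+O(r)$ as an operator on $(\mathcal H,|\cdot|)$, so its Jacobian is $e^{o(D)}$.

Recall that $\bar mr^2=D/100$. For arguments of size $O(r)$, a change of size $o(r)$ in the norm $|\cdot|$ therefore alters $\gamma$, or $e^{\bar m\langle\cdot,\cdot\rangle}$, by a factor $e^{o(D)}$. Combining this with (B.6), the density of $(I,L)$ for typical $I$ is
$$p_{S'}(I,L)=e^{o(D)}\,\varphi(I,L)\;\gamma(L-S')\,e^{\bar m\langle S',L-S'\rangle}\;\mathbf 1\big[\|G\|\le Kr\big]. \tag{B.7}$$
Here $\varphi(I,L)=\|\Theta(I,L)\|^2/\|\Gamma\|_2^{2n}$ does not depend on $S'$. The estimate holds in both directions.

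**Step 3: The direction $X'$ is nearly independent of $(I,L)$.** Completing the square gives
$$\gamma(S)\,\gamma(L-S)\,e^{\bar m\langle S,L-S\rangle}=v(L)\,\gamma_1(S-L/2) \tag{B.8}$$
for some positive function $v$.

Draw $S$ from $\mu$ conditioned on $\mathcal S_\Gamma$. Its density is at most $e^{o(D)}\gamma$. Run $\mathcal B_S$ on $\psi_{S'(S)}^{\otimes n}$, and let $\lambda(I,L,X')$ be the density of the label.

For typical $I$, and given $S$ and $G$, the matrix $X'$ has the law $\mu$ translated by $W'^\dagger(G-WSW^\dagger)W'$. By (B.5), this translation is within $o(r)$ of $L-2S$ in the norm $|\cdot|$. We may also replace $S'$ by $S$ in the smooth factors of (B.7). Using (B.8), we obtain
$$\lambda(I,L,X')\le e^{o(D)}\varphi(I,L)\,v(L)\int dS\,\gamma_1(S-L/2)\,\gamma(X'-L+2S)=e^{o(D)}\varphi(I,L)\,v(L)\,\gamma_2(X').$$
On the support of $\lambda$ we have $\|X'\|\le3Kr$, where $\gamma_2\le w$. By (B.5) we also have $\|L\|\le(2K-8)r$. Thus, for typical $I$,
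$$\lambda(I,L,X')\le e^{o(D)}\lambda_0(I,L)\,w(X'),\qquad\lambda_0(I,L)=\varphi(I,L)\,v(L)\,\mathbf 1\big[\|L\|\le(2K-8)r\big]. \tag{B.9}$$

We claim that $\lambda_0$, restricted to typical $I$, has total mass at most $e^{o(D)}$. To see this, average (B.7) over $S'\sim\mu$. The result has mass at most one. For $\|L\|\le(2K-8)r$, keep only those $S'=L/2+U$ with $\|U\|\le3r$. They satisfy
$$\|S'\|\le(K-1)r,\qquad\|G\|\le(K-1)r+O(r^2)\le Kr,$$
so neither truncation is active. They also carry at least half of the mass of $\gamma_1$. By (B.8), the averaged density is at least $e^{-o(D)}\lambda_0(I,L)$, which proves the claim. We may therefore normalize $\lambda_0$ in (B.9) to be a probability density.

Let $\lambda(I,L)$ be the marginal of $\lambda$. The event that $I$ is typical and $\lambda(I,L)<\lambda_0(I,L)/d$ has probability at most $1/d$. Outside this event,
$$\lambda(X'\,|\,I,L)\le e^{o(D)}\,w(X'). \tag{B.10}$$
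For typical $I$ this follows from (B.9). For atypical $I$ the conditional law is exactly $w$.

**Step 4: Imitation by channels with sharp statistics.** Let $\tilde\lambda(\cdot|I,L)$ equal $\lambda(\cdot|I,L)$ where this conditional density is defined and (B.10) holds. Let it equal $w$ elsewhere.

For each $S\in\mathcal S_\Gamma$, define a feedback channel $\mathcal G_S$ as follows. Given $I$ and $G$, it computes $L$ and $W'$ using the fixed matrix $S'(S)$. It then draws $X'\sim\tilde\lambda(\cdot|I,L)$ and sets $X=W'X'W'^\dagger$.

Since $w$ is unitarily invariant, the density of $X$ is at most $e^{o(D)}w$ for all $I$ and $G$. By Lemma 4.2, $\mathcal G_S$ satisfies the hypothesis of condition (b) on every input $\sigma\ge y/2$. Consequently $\mathrm{rej}(\mathcal G_S,\sigma(S))\le\epsilon'$.

On the input $\psi_{S'(S)}^{\otimes n}$, the channels $\mathcal G_S$ and $\mathcal B_S$ produce the same law of $(I,L)$. After averaging over $S$, their laws of the full label differ by at most $1/d$ in total variation. By Step 2, the label determines the output. Undoing the rounding of Step 1, we conclude that
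$$\mathbb E_S\,\mathrm{rej}(\mathcal B_S,\sigma(S))\le\mathbb E_S\,\mathrm{rej}(\mathcal G_S,\sigma(S))+O(1/d)\le\epsilon'+O(1/d).$$
For large $d_0$, this contradicts (B.4). ∎
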